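\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bs}{\mathbf s}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{frontmatter}

\title{Bidiagonal Decompositions of Analytic Totally Nonnegative\\ Collocation and Kernel Matrices with Coinciding Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f_1,\ldots,f_n$ be a linearly independent, totally nonnegative system of functions, continuous on an interval and real analytic in its interior. We determine exactly when its collocation matrix has a nonnegative bidiagonal decomposition, of the standard shape, that is continuous in the ordered nodes, coinciding nodes included. It has one unless the interval contains its right endpoint and $f_1$ vanishes there while some $f_j$ does not. This removes the assumptions of rationality and of Vandermonde-type multipliers from a theorem of Delgado et al. We also treat analytic totally nonnegative kernels on open intervals whose matrix is totally positive for one choice of nodes, and give a criterion for all continuous families of matrices that are totally positive on a dense set. For rational systems, with the right endpoint excluded, the factors can be computed to high relative accuracy, with constants that depend on the system but not on the nodes.
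\end{abstract}

\end{frontmatter}

\section{Introduction}

Totally nonnegative (TN) matrices are those with no negative minor, and totally positive (TP) matrices are those whose minors are all positive \cite{FJ,Karlin}. Accurate algorithms for a TN matrix take as input its decomposition into nonnegative bidiagonal factors \cite{HX,Koev05,Koev19}. For a collocation matrix $[f_j(x_i)]$, the usual formulas for these factors break down when nodes coincide.

Delgado, Koev, Marco, Mart\'inez, Pe\~na, Persson and Spasov \cite[Thm.~4.1]{DKM} removed these singularities for \emph{Vandermonde-type} matrices. They assume that the $f_j$ are rational, that the upper multipliers of the usual decomposition have no singularities, and that the lower multipliers and the pivots are those of a Vandermonde matrix times factors with no singularities. These assumptions have to be verified for each class of matrices, and they fail in simple cases. For the system $1,x^2,x^3$ and nodes $0\le x\le y\le z$, one multiplier is
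$$
\frac{z-y}{y-x}\cdot\frac{z+y}{y+x},
$$
and the second factor is unbounded near $x=y=0$. Nevertheless, with $\phi(x,y)=x+y^2/(x+y)$,
\begin{align*}
\begin{bmatrix}1&x^2&x^3\\1&y^2&y^3\\1&z^2&z^3\end{bmatrix}
&=\begin{bmatrix}1\\&1\\&1&z^2-y^2\end{bmatrix}
\begin{bmatrix}1\\1&y^2-x^2\\&1&\phi(y,z)-\phi(x,y)\end{bmatrix}\\
&\quad\times
\begin{bmatrix}1&x^2\\&1&\frac{y^2}{x+y}\\&&1\end{bmatrix}
\begin{bmatrix}1\\&1&x\\&&1\end{bmatrix},
\end{align*}
and every entry extends to a continuous nonnegative function on $0\le x\le y\le z$. Throughout, \emph{singularity-free} means continuous.

Our main result is that no assumption on the multipliers is needed. Let $f_1,\ldots,f_n$ be a linearly independent TN system, continuous on an interval and analytic in its interior. If the interval does not contain a right endpoint, the collocation matrix always has a singularity-free bidiagonal decomposition. It is explicit, and locally Lipschitz for interior nodes (Theorem \ref{thm_main}). If the interval contains its right endpoint, such a decomposition exists if and only if $f_1$ is positive there or all the $f_j$ vanish there (Theorem \ref{thm_right}). Analyticity cannot be weakened to $C^\infty$, and Lipschitz continuity cannot be strengthened to differentiability.

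We also let the columns vary. Theorem \ref{thm_kernel} covers $[K(x_i,y_j)]$ for every analytic TN kernel on open intervals, provided the matrix is TP for one choice of nodes. It allows some fixed columns, so it applies to Cauchy--Vandermonde matrices with positive nodes and poles, which were decomposed in \cite{DKM2}. Theorem \ref{thm_criterion} needs no analyticity. It gives a necessary and sufficient condition for any continuous family of matrices that is TP on a dense set.

Each individual TN matrix is a product of nonnegative bidiagonal matrices \cite{Cryer}; the issue here is the dependence on the nodes. Huang and Xue \cite{HX} handle exactly repeated nodes by deleting and then restoring the repeated rows and columns. Their factors depend on the pattern of repetitions and require a decomposition for distinct nodes. D\'iaz, Mainar and Rubio \cite{DMR}, for polynomials, and D\'iaz and Mainar \cite{DM}, for analytic functions, expand the minors that enter the multipliers in Schur polynomials. This isolates the Vandermonde factor, but the remaining factor may still vanish, as $y+x$ does above. We control the quotients of minors directly, through their monotonicity.

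For rational systems, the factors in Theorem \ref{thm_main} can always be computed to high relative accuracy (Theorem \ref{thm_hra}). The cost and the error constant depend on the system. We do not claim the $O(n^2)$ cost that closed formulas give for the classes in \cite{DKM}.

Section \ref{sec_bd} fixes the notation, and section \ref{sec_sys} studies quotients of minors. We construct the decompositions in section \ref{sec_sbd}. Section \ref{sec_crit} treats general families and the right endpoint, section \ref{sec_ex} gives examples and the comparison with \cite{DKM}, and section \ref{sec_acc} deals with accuracy.

\section{Bidiagonal decompositions and minors}
\label{sec_bd}

Let $n\ge2$. We write $a{:}b$ for $(a,a+1,\ldots,b)$ and $A[I|J]$ for the minor of $A$ with rows $I$ and columns $J$. Empty minors and empty products equal $1$. Inequalities between tuples are componentwise, and $\bx_I=(x_i)_{i\in I}$.

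As in \cite{DKM}, we consider decompositions of the shape
\begin{equation}
A=L_1L_2\cdots L_{n-1}\,D\,U_{n-1}\cdots U_2U_1.
\label{shape}
\end{equation}
All factors are $n\times n$ and nonnegative, $D$ is diagonal, $L_k$ is lower and $U_k$ is upper bidiagonal, and $(L_k)_{i+1,i}=(U_k)_{i,i+1}=0$ for $i<n-k$. A nonnegative diagonal matrix at either end can be absorbed into $L_1$ or $U_1$.

\begin{definition}
A \emph{singularity-free bidiagonal decomposition} (SBD) of a family $A(\omega)$, $\omega\in\Omega$, is a decomposition \eqref{shape} whose factors are continuous on $\Omega$.
\end{definition}

A TP matrix has an \emph{ordinary} decomposition \eqref{shape}, with unit bidiagonal factors $L^{(k)},U^{(k)}$ and $D=\diag(m_{ii})$ \cite{GP,Koev05}. For $1\le a<i\le n$ we have $L^{(n-a)}_{i,i-1}=m_{i,i-a}$ and $U^{(n-a)}_{i-1,i}=m_{i-a,i}$, where
\begin{equation}
\begin{aligned}
m_{ii}&=\frac{A[1{:}i\,|\,1{:}i]}{A[1{:}i-1\,|\,1{:}i-1]},\\
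m_{ij}&=\frac{A[i-j+1{:}i\,|\,1{:}j]}{A[i-j+1{:}i-1\,|\,1{:}j-1]}\cdot
\frac{A[i-j{:}i-2\,|\,1{:}j-1]}{A[i-j{:}i-1\,|\,1{:}j]},\quad i>j,
\end{aligned}
\label{mij}
\end{equation}
and $m_{ji}$ is given by the same formula applied to $A^T$.

We use Sylvester's identity in the following form. Let $M$ be square, $i<i'$ and $j<j'$, and let subscripts and superscripts indicate the rows and columns deleted in forming a minor. Then
\begin{equation}
M_i^jM_{i'}^{j'}-M_i^{j'}M_{i'}^j=M_{ii'}^{jj'}\det M.
\label{sylv}
\end{equation}
The next inequality is a standard consequence.

\begin{lemma}
\label{lem_mono}
If $M$ is TN and $I\le I'$, $J\le J'$ are increasing index tuples of the same length, then $M[I|J']\,M[I'|J]\le M[I|J]\,M[I'|J']$.
\end{lemma}

\begin{proof}
TP matrices are dense among TN matrices \cite{FJ}, so assume that $M$ is TP. If $I,I'$ differ in one position, and so do $J,J'$, apply \eqref{sylv} to the submatrix on $I\cup I'$ and $J\cup J'$. In general, pass from $I$ to $I'$ and from $J$ to $J'$ one position at a time, starting with the last, and multiply the resulting inequalities.
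\end{proof}

\section{Analytic TN systems}
\label{sec_sys}

Functions $h_1,\ldots,h_m$ on an ordered set form a \emph{TN system} if $[h_j(t_i)]$ is TN for every increasing tuple $\bt$. TN kernels are defined in the same way. We put $H_J(\bt)=\det[h_j(t_i)]_{i\le k,\,j\in J}$, where $k$ is the length of $J$.

\begin{definition}
\label{def_sys}
An \emph{analytic TN system} on an interval $X$, with endpoints $-\infty\le x_-<x_+\le\infty$, is a linearly independent TN system $f_1,\ldots,f_n$ that is continuous on $X$ and real analytic on $(x_-,x_+)$. Its collocation matrix is
$$
A(\bx)=[f_j(x_i)]_{i,j=1}^n,\qquad \bx\in\Omega=\{\bx\in X^n: x_1\le\cdots\le x_n\}.
$$
\end{definition}

By linear independence, no minor of $A(\bx)$ vanishes identically. By analyticity, $A(\bx)$ is therefore TP on a dense subset of $\Omega$.

Lemma \ref{lem_mono} makes certain quotients of minors monotone in each node. The next lemma shows that such quotients cannot be steep, even where the denominator is small. For monotone rational functions of bounded degree, an inequality of this kind is due to Klurman \cite{Klurman}.

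\begin{lemma}
\label{lem_bern}
Let $V$ be a finite-dimensional space of functions that are real analytic near $[c,d]$, and let $\eta>0$. There is a constant $C$ with the following property. If $F,G\in V$, $F\not\equiv0$, and $\phi=G/F$ is nondecreasing with $0\le\phi\le1$ on $[c,d]\setminus\{F=0\}$, then $\phi$ extends analytically to $[c,d]$, and $\phi'\le C$ on $[c+\eta,d-\eta]$.
\end{lemma}

\begin{proof}
We first find $N$ and $C_0$ such that every nonzero $H\in V$ factors as $H=Pu$, where $P$ is a real polynomial of degree at most $N$ and $C_0^{-1}\le u\le C_0$ on $[c,d]$. The elements of $V$ are holomorphic in a fixed complex neighborhood of $[c,d]$. Given $H_0$ on the unit sphere of $V$, choose in this neighborhood a rectangle around $[c,d]$, symmetric about the real axis, with no zero of $H_0$ on its boundary. For $H$ near $H_0$, let $P$ be the monic polynomial whose roots are the zeros of $H$ in the rectangle. It is real, has fixed degree, and depends continuously on $H$. Thus $|H/P|$ is uniformly bounded above and below on the boundary, and hence inside, where $H/P$ has no zeros. Now cover the sphere by finitely many such neighborhoods, and absorb sign and scale into $P$.

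A bounded meromorphic function has no poles, so $\phi$ is analytic on $[c,d]$. We may assume that it is not constant. Fix $x\in[c+\eta,d-\eta]$ and put $\psi(t)=\phi(x+t)-\phi(x)$, which is strictly increasing on $[-\eta,\eta]$. Factoring $G-\phi(x)F$ and $F$ gives
$$
\psi(t)=\gamma\,u(t)\prod_l(t-z_l)^{\sigma_l},\qquad \sigma_l=\pm1,\quad C_0^{-2}\le u\le C_0^2.
$$
There are at most $2N$ factors, and the nonreal ones occur in conjugate pairs. Define
$$
M(r)=|\gamma|\prod_l\max(r,|z_l|)^{\sigma_l}.
$$
As a function of $\log r$, $\log M$ is piecewise linear with slope $e(r)=\sum_{|z_l|<r}\sigma_l\ge-2N$.

Call $r\in(0,\eta]$ \emph{good} if it lies in none of the intervals $(|z_l|/2,2|z_l|)$. The good points form at most $2N+1$ intervals, and the other points have logarithmic measure at most $2N\log4$. For good $r$, the ratio $\psi(r)/M(r)$ lies between two positive constants that depend only on $N$ and $C_0$.

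On a good interval $e$ is constant. It is also odd, because $\psi(-r)<0<\psi(r)$ forces an odd number of real $z_l$ in $(-r,r)$. If $e\le-1$, then for $r_1<r_2$ in that interval
$$
1\le\psi(r_2)/\psi(r_1)\le C_1r_1/r_2,
$$
so its logarithmic length is bounded. Hence $e\ge1$ outside a set of bounded logarithmic measure, and
$$
M(r)/r\le C_2M(r')/r'\qquad\text{for }0<r\le r'\le\eta.
$$
Choose a good $r'\ge4^{-2N-1}\eta$. All small $r$ are good, so letting $r\to0$ gives $\phi'(x)\le C_3\psi(r')/r'\le C_34^{2N+1}/\eta$.
\end{proof}

To treat fixed and variable nodes together, we define a \emph{node set} to be an ordered disjoint union of finitely many open intervals and single points. A \emph{box} is a product $X_1\times\cdots\times X_k$ of its components, listed in order, in which only intervals may be repeated.

\begin{proposition}
\label{prop_quot}
Let $h_1,\ldots,h_m$ be a TN system on a node set, analytic on its intervals. Let $J\le J'$, and suppose that neither $H_J$ nor $H_{J'}$ vanishes identically on a box $\mathcal B$. Then $\phi=H_{J'}/H_J$ extends to a positive, locally Lipschitz function on $\mathcal B$ that is nondecreasing in each variable. If $\mathcal B=(x_-,x_+)^k$ with $x_-$ finite, then $\phi$ extends continuously to $[x_-,x_+)^k$.
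\end{proposition}

\begin{proof}
The function $\phi$ is defined on a dense open subset of $\mathcal B$, and it is symmetric in the variables that share an interval. Sorting preserves the componentwise order. So Lemma \ref{lem_mono} gives $\phi(\bt)\le\phi(\bt')$ whenever $\bt\le\bt'$ and both values are defined. Every compact subset of $\mathcal B$ lies between two points at which $H_JH_{J'}\ne0$. Hence $\phi$ is locally bounded above and below by positive constants.

As functions of $t_i$ alone, $H_J$ and $H_{J'}$ belong to the span of $h_1,\ldots,h_m$, which does not depend on the other variables. By Lemma \ref{lem_bern}, $\partial\phi/\partial t_i$ is therefore bounded on compact sets, uniformly over all lines in direction $i$ on which $H_J\not\equiv0$. Two generic points of a compact sub-box are joined, one coordinate at a time, by a path whose corners avoid the zeros of $H_J$. This gives a Lipschitz bound for generic pairs of points, and by continuity for all pairs at which $\phi$ is defined. The first assertion follows.

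For the second, consider a point whose first $l$ coordinates equal $x_-$ and whose other coordinates are interior. By monotonicity, $\phi$ is bounded near this point. Lemma \ref{lem_bern} then shows that $\phi$ is Lipschitz in $t_{l+1},\ldots,t_k$ there, uniformly in $t_1,\ldots,t_l$. For fixed $t_{l+1},\ldots,t_k$, it converges to its infimum as $t_1,\ldots,t_l\to x_-$. Thus $\phi$ has a limit at the point. Having a limit at every point, it extends continuously.
\end{proof}

For a system $f_1,\ldots,f_n$ and $1\le k<j\le n$, define
\begin{equation}
\phi_{k,j}(t_1,\ldots,t_k)=
\frac{\det[f_{j-k}(t_i),\ldots,f_{j-2}(t_i),f_{j}(t_i)]_{i=1}^k}
{\det[f_{j-k}(t_i),\ldots,f_{j-2}(t_i),f_{j-1}(t_i)]_{i=1}^k},
\qquad \phi_{0,j}=0.
\label{phi}
\end{equation}
In particular, $\phi_{1,j}=f_j/f_{j-1}$. These are generalized divided differences in the sense of Popoviciu (see \cite{Brezinski}). We also put
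\begin{equation}
\delta_{aa}=f_1(x_a),\qquad
\delta_{ab}=\phi_{k,k+1}(\bx_{a+1:b})-\phi_{k,k+1}(\bx_{a:b-1}),\quad k=b-a\ge1.
\label{delta}
\end{equation}
For $a<b$, the $\delta_{ab}$ are the denominators in M\"uhlbach's recurrence \cite{Muhlbach}. They will replace the differences $x_b-x_a$.

\begin{lemma}
\label{lem_id}
If $A=[f_j(x_i)]$ is TP, then all $\delta_{ab}$ are positive, and
\begin{align}
A[a{:}b\,|\,1{:}b-a+1]&=\prod_{a\le c\le d\le b}\delta_{cd},&&a\le b,\label{prod}\\
m_{kj}&=\phi_{k,j}(\bx_{1:k})-\phi_{k-1,j}(\bx_{1:k-1}),&&k<j.\label{upper}
\end{align}
\end{lemma}

\begin{proof}
Let $\alpha_{a,b}$ be the left side of \eqref{prod}. Apply \eqref{sylv} to the first and last rows and the last two columns of this minor. For $a<b$ we get
\begin{equation}
\delta_{ab}=\frac{\alpha_{a,b}\,\alpha_{a+1,b-1}}{\alpha_{a,b-1}\,\alpha_{a+1,b}}>0,
\label{deltaq}
\end{equation}
and \eqref{prod} follows by induction on $b-a$.

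For $k=1$, \eqref{upper} is immediate. For $k\ge2$, append the unit vector $e_k$ to the first $k$ rows of $A$ as a last column, labeled $*$. Let $p=j-k$ and $q=j-1$, and let $\langle u,v\rangle$ be the maximal minor on the columns $p+1,\ldots,q-1$ and $u,v$, in increasing order. The three-term Pl\"ucker relation
$\langle p,j\rangle\langle q,*\rangle=\langle p,q\rangle\langle j,*\rangle+\langle p,*\rangle\langle q,j\rangle$
gives
$$
\frac{\langle q,j\rangle\langle p,*\rangle}{\langle q,*\rangle\langle p,q\rangle}
=\frac{\langle p,j\rangle}{\langle p,q\rangle}-\frac{\langle j,*\rangle}{\langle q,*\rangle}.
$$
By \eqref{mij} and \eqref{phi}, this is \eqref{upper}.
\end{proof}

\section{Singularity-free decompositions of collocation and kernel matrices}
\label{sec_sbd}

The algebraic step is that of \cite[Thm.~4.1]{DKM}, where a diagonal matrix is moved outward through the bidiagonal factors. We need it on both sides, and with arbitrary positive numbers in place of the differences of the nodes.

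\begin{lemma}
\label{lem_walk}
Let $A$ be TP, and let $\delta_{ab},\delta'_{ab}$, $1\le a\le b\le n$, be any positive numbers. For tuples $I,J$ of consecutive indices, put
$$
\rho[I|J]=A[I|J]\Big/\Big(\prod_{a\le b\text{ in }I}\delta_{ab}\prod_{a\le b\text{ in }J}\delta'_{ab}\Big).
$$
Define $s_{ij}$, for all $i,j$, by replacing $A[I|J]$ with $\rho[I|J]$ in the formula for $m_{ij}$. Then
$$
A=\diag(\delta_{ii})\,L_1\cdots L_{n-1}\,\diag(s_{ii})\,U_{n-1}\cdots U_1\,\diag(\delta'_{ii}),
$$
where $L_{n-a}$ and $U_{n-a}$ differ from the identity only in the following entries, for $a<i\le n$:
\begin{align*}
(L_{n-a})_{ii}&=\delta_{ai},&(L_{n-a})_{i,i-1}&=s_{i,i-a},\\
(U_{n-a})_{ii}&=\delta'_{ai},&(U_{n-a})_{i-1,i}&=s_{i-a,i}.
\end{align*}
\end{lemma}

\begin{proof}
By scaling the rows and columns of $A$, we may assume that $\delta_{ii}=\delta'_{ii}=1$. Put $g_{a,i}=\prod_{c=a}^{i-1}\delta_{ci}$ and $G_a=\diag(g_{a,1},\ldots,g_{a,n})$, and define $G'_a$ likewise. By \eqref{mij},
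$$
\diag(m_{ii})=G_1\diag(s_{ii})G_1',\qquad
m_{i,i-a}\,g_{a,i-1}=g_{a+1,i}\,s_{i,i-a}.
$$
Moreover, $g_{a,i}=g_{a+1,i}\delta_{ai}$ for $i>a$, and $g_{a,i}=1$ for $i\le a$. Comparing entries gives $L^{(n-a)}G_a=G_{a+1}L_{n-a}$. Since $G_n$ is the identity, applying this for $a=1,\ldots,n-1$ yields
$$
L^{(1)}\cdots L^{(n-1)}G_1=L_1\cdots L_{n-1}.
$$
The upper factors are treated by transposition.
\end{proof}

\begin{theorem}
\label{thm_main}
Let $f_1,\ldots,f_n$ be an analytic TN system on an interval $X$ with $x_+\notin X$. Then its collocation matrix has the SBD
\begin{equation}
A(\bx)=\diag(f_1(x_1),\ldots,f_1(x_n))\,L_1\cdots L_{n-1}\,U_{n-1}\cdots U_1
\label{main}
\end{equation}
on $\Omega$. The bidiagonal factors differ from the identity only in the following entries, for $1\le a<i\le n$ and $k=i-a$:
\begin{align*}
(L_{n-a})_{i,i-1}&=1,\\
(L_{n-a})_{ii}&=\phi_{k,k+1}(\bx_{a+1:i})-\phi_{k,k+1}(\bx_{a:i-1}),\\
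(U_{n-a})_{i-1,i}&=\phi_{k,i}(\bx_{1:k})-\phi_{k-1,i}(\bx_{1:k-1}).
\end{align*}
Here the $\phi_{k,j}$ are extended by continuity. All entries are locally Lipschitz on $\Omega\cap(x_-,x_+)^n$.
\end{theorem}

\begin{proof}
Suppose first that $A(\bx)$ is TP. Apply Lemma \ref{lem_walk} with the numbers \eqref{delta} and with $\delta'_{ab}=1$. By \eqref{prod}, $\rho[I|1{:}k]=1$, so $s_{ij}=1$ for $i\ge j$. For $i<j$ the factors $\delta_{ab}$ cancel, so $s_{ij}=m_{ij}$, which is given by \eqref{upper}. This proves \eqref{main}, with nonnegative factors, on a dense subset of $\Omega$.

By Proposition \ref{prop_quot}, each $\phi_{k,j}$ extends continuously to $X^k$ and is locally Lipschitz on $(x_-,x_+)^k$. The identity and the nonnegativity of the factors pass to the limit.
\end{proof}

For $f_j(x)=x^{j-1}$ we have $\phi_{k,j}=t_1+\cdots+t_k$, and \eqref{main} is the decomposition of the Vandermonde matrix in \cite{DKM}. The theorem applies equally to $f_j(x)=x^{\lambda_j}$ on $[0,\infty)$, for any real $0\le\lambda_1<\cdots<\lambda_n$. If the $f_j$ are rational, then \eqref{main} is an identity of rational functions. As in \cite[Cor.~4.1]{DKM}, it then holds at all complex nodes where both sides are defined.

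We now allow the columns to coincide as well.

\begin{theorem}
\label{thm_kernel}
Let $K$ be a TN kernel on a product of two node sets, real analytic on each product of components. Let $\bx$ and $\by$ range over the nondecreasing $n$-tuples in two given boxes, and suppose that $A(\bx,\by)=[K(x_i,y_j)]$ is TP at one such pair $(\bx^0,\by^0)$. Then $A(\bx,\by)$ has a locally Lipschitz SBD.
\end{theorem}

\begin{proof}
By analyticity, $A(\bx,\by)$, $A(\bx,\by^0)$ and $A(\bx^0,\by)$ are all TP on a dense set. There we apply Lemma \ref{lem_walk}. We define $\delta_{ab}(\bx)$ by \eqref{delta} for the system $K(\cdot,y_j^0)$, and $\delta'_{ab}(\by)$ by \eqref{delta} for the system $K(x_i^0,\cdot)$. These have locally Lipschitz extensions by Proposition \ref{prop_quot}. It remains to prove the same for each $\log\rho[I|J]$.

Write $K(\bt;\bu)=\det[K(t_i,u_j)]$. Let $k$ be the length of $I$ and $J$, and put $\bt=\bx_I$, $\bu=\by_J$, $\bt^0=\bx^0_{1:k}$ and $\bu^0=\by^0_{1:k}$. By \eqref{prod},
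$$
\rho[I|J]=\frac{K(\bt;\bu)}{K(\bt;\bu^0)\,K(\bt^0;\bu)}.
$$
Restrict $\bt$ and $\bu$ to compact sub-boxes. Since the intervals are open, there are increasing tuples $\bu^-$, in the box of $\bu^0$, and $\bu^+$, in the box of $\bu$, such that $\bu^0$ and all the tuples $\bu$ lie between them. Choosing them generically ensures that $K(\bx_I^0;\bu^\pm)\ne0$.

Let $\mathbf v$ be an increasing tuple with $\bu^-\le\mathbf v\le\bu^+$ and $K(\cdot\,;\mathbf v)\not\equiv0$ on the box of $\bt$. Put
$$
\lambda_{\mathbf v}(\bt)=\log\frac{K(\bt;\mathbf v)}{K(\bt;\bu^-)}.
$$
By Proposition \ref{prop_quot}, $\lambda_{\bu^+}$ is Lipschitz on the compact sub-box, and both $\lambda_{\mathbf v}$ and $\lambda_{\bu^+}-\lambda_{\mathbf v}$ are nondecreasing in each variable. So the increments of $\lambda_{\mathbf v}$ in each variable are at most those of $\lambda_{\bu^+}$. It follows that
$$
\log\rho[I|J]=\lambda_{\bu}(\bt)-\lambda_{\bu^0}(\bt)-\log K(\bt^0;\bu)
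$$
is Lipschitz in $\bt$, uniformly in $\bu$. By symmetry it is Lipschitz in $\bu$, uniformly in $\bt$. Two generic points $(\bt,\bu)$ and $(\bt',\bu')$ can be compared through $(\bt',\bu)$. Hence $\log\rho[I|J]$ is jointly Lipschitz on the dense open set where it is defined, and it extends as required.
\end{proof}

For Cauchy--Vandermonde matrices, take $x_i\in(0,\infty)$. The second node set consists of $(0,\infty)$, which indexes the columns $1/(x+y)$, followed by single points, which index the columns $1,x,x^2,\ldots$.

\section{General families and the right endpoint}
\label{sec_crit}

For an arbitrary family, the only obstruction to an SBD lies in certain entries of Schur complements.

\begin{theorem}
\label{thm_criterion}
Let $A(\omega)$ be a continuous family of $n\times n$ matrices on a metric space $\Omega$, and suppose that it is TP on a dense subset $\Omega_0$. The family has an SBD if and only if all the quotients
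\begin{equation}
\frac{A[I,i\,|\,J,j]}{A[I|J]},\qquad i>\max I,\quad j>\max J,
\label{schur}
\end{equation}
extend continuously from $\Omega_0$ to $\Omega$. Here $I$ and $J$ range over the nonempty tuples of consecutive indices, of equal length, at least one of which begins with $1$.
\end{theorem}

The proof uses the planar network of a bidiagonal product \cite{FZ}. Its last step adapts the argument behind Birch's theorem on log-linear models \cite{Birch}.

\begin{proof}
\emph{Step 1: necessity.} Take any decomposition \eqref{shape} of a TP matrix. Split it as $A=GH$ with $G=L_1\cdots L_{n-a}$, where $1\le a<n$. Then $G$ is the direct sum of a diagonal matrix of order $a-1$ and a lower triangular matrix, and $H_{hj}=0$ for $j\le h-a$.

Let $I=a{:}a+k-1$, $J=1{:}k$, $i\ge a+k$ and $j>k$. With subscripts denoting submatrices,
$$
A_{IJ}=G_{II}H_{IJ},\qquad A_{Ij}=G_{II}H_{Ij},\qquad A_{iJ}=G_{iI}H_{IJ}.
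$$
Therefore
\begin{equation}
\frac{A[I,i\,|\,J,j]}{A[I|J]}=A_{ij}-A_{iJ}A_{IJ}^{-1}A_{Ij}=\sum_{h\ge a+k}G_{ih}H_{hj}.
\label{tail}
\end{equation}
This formula and its transpose express every quotient \eqref{schur} as a polynomial in the entries of the factors. Necessity follows.

\emph{Step 2: the path weights extend.} Assume now that the quotients extend. On $\Omega_0$, write the ordinary decomposition as $F_1\cdots F_N$, with $N=2n-1$. Form the graph with vertices $(t,h)$, $0\le t\le N$, $1\le h\le n$. It has an edge from $(t-1,h)$ to $(t,h')$, of weight $(F_t)_{hh'}>0$, for each position allowed in \eqref{shape}. Vertices with $0<t<N$ are \emph{inner}. A \emph{path} $P$ runs from level $0$ to level $N$, and its weight $w(P)$ is the product of its edge weights $w_e$. Every edge lies on a path. Let $\Phi(v)$ and $\Phi(e)$ be the total weights of the paths through a vertex $v$ and an edge $e$.

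For the splittings of Step 1, every sum $\sum_{h\ge g}G_{ih}H_{hj}$ equals $0$, $A_{ij}$, or a quotient \eqref{tail}. Hence each product $G_{ih}H_{hj}$ extends continuously. Summing over $i$ and $j$ shows that $\Phi(n-a,h)$ extends. Transposition handles the remaining inner levels, and at levels $0$ and $N$ the $\Phi(v)$ are row and column sums of $A$.

If $F_t$ is lower bidiagonal, the edge $e$ from $(t-1,h)$ to $(t,h-1)$ satisfies
$$
\Phi(e)=\sum_{g\ge h}\big(\Phi(t-1,g)-\Phi(t,g)\big).
$$
The horizontal edge leaving $(t-1,h)$ carries the rest of $\Phi(t-1,h)$. The other factors are treated in the same way, so every $\Phi(e)$ extends continuously.

Splitting the paths through an edge or vertex into their initial and final parts gives
$$
w(P)=\prod_{e\in P}\Phi(e)\Big/\prod_{v\in P\text{ inner}}\Phi(v).
$$
Thus $w(P)$ has a limit at each point of $\Omega$ where none of these $\Phi(v)$ vanishes. At the other points it tends to $0$, because $w(P)\le\Phi(v)$ for $v\in P$.

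\emph{Step 3: balancing.} Call nonnegative edge weights $z$ \emph{balanced} if the incoming and outgoing weights have the same sum at each inner vertex. For $\omega\in\Omega_0$, consider the weights $z_e=w_e\exp(\theta_u-\theta_v)$, where $e=(u,v)$ and $\theta=0$ on levels $0$ and $N$. They have the same path weights as $w$, so they define a decomposition \eqref{shape} of $A(\omega)$.

Minimize $\sum_ez_e$ over $\theta$. On a sublevel set the $z_e$ are bounded above. They are also bounded away from $0$, because their products along paths are fixed. Hence $\theta$ is bounded, and the minimum is attained. The partial derivatives vanish there, which says that the minimizing weights $z(\omega)$ are balanced.

Any balanced $z$ is a combination $\sum_Pc_P\mathbf 1_P$ of indicator functions of paths, with $c_P\ge0$, as one sees by removing one path at a time. The weight of $P$ is at least $c_P^N$. So a bound on the path weights bounds $z$, and $z_e>0$ exactly when $e$ lies on a path of positive weight.

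Let $z$ and $z'$ be balanced, with the same path weights. Then they have the same support. On this support, $\ell_e=\log z_e-\log z'_e$ sums to zero along every path. Hence $\sum z_e\ell_e=\sum z'_e\ell_e=0$, and
$$
\sum(z_e-z'_e)(\log z_e-\log z'_e)=0.
$$
Each term is nonnegative, so $z=z'$.

Finally, let $\omega_m\in\Omega_0$ converge to $\omega\in\Omega$. By Step 2 the path weights converge, with limits that depend only on $\omega$. So $z(\omega_m)$ is bounded, and its limit points are balanced and have these path weights. Hence $z(\omega_m)$ has a limit that depends only on $\omega$. Thus $z$ extends continuously to $\Omega$, and it defines an SBD.
\end{proof}

For kernels on intervals, only the diagonal factor has to be examined.

\begin{corollary}
Let $K$ be continuous on a product of two intervals, and suppose that $[K(x_i,y_j)]$ is TP for a dense set of pairs of nondecreasing $n$-tuples. This family has an SBD if and only if the pivots $m_{11},\ldots,m_{nn}$ extend continuously to all such pairs.
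\end{corollary}

\begin{proof}
The pivots other than $m_{11}$ are among the quotients \eqref{schur}. Conversely, the extension of $m_{k+1,k+1}$ agrees with \eqref{mij} wherever the denominator is nonzero. So a quotient \eqref{schur} with $I,J$ of length $k$ is this extension evaluated at $(\bx_I,x_i,\ldots,x_i)$ and $(\by_J,y_j,\ldots,y_j)$.
\end{proof}

We can now settle the case left out of Theorem \ref{thm_main}.

\begin{theorem}
\label{thm_right}
Let $f_1,\ldots,f_n$ be an analytic TN system on an interval $X$ with $x_+\in X$. Its collocation matrix has an SBD on $\Omega$ if and only if either $f_1(x_+)>0$ or $f_1(x_+)=\cdots=f_n(x_+)=0$.
\end{theorem}

\begin{proof}
Suppose that $f_1(x_+)=0<f_j(x_+)$. One of the quotients \eqref{schur} is
$$
f_j(x_2)-f_j(x_1)f_1(x_2)/f_1(x_1).
$$
Fix $x_1$, as close to $x_+$ as we wish, with $f_1(x_1)>0$. The quotient tends to $0$ as $x_2\to x_1$, and to $f_j(x_+)$ as $x_2\to x_+$. It therefore has no limit at $(x_+,\ldots,x_+)$, and there is no SBD.

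For the converse, write a quotient \eqref{schur} as
$$
q=H_{1:k+1}(t_1,\ldots,t_{k+1})/H_{1:k}(t_1,\ldots,t_k),
$$
where $h_1,\ldots,h_{k+1}$ is a subsystem of $f_1,\ldots,f_n$ and $\bt$ is a subtuple of $\bx$. Expand the numerator along its last row. Then $q$ is a combination of the values $h_l(t_{k+1})$, with coefficients $\pm H_{J'}/H_{1:k}$ evaluated at $t_1,\ldots,t_k$. By Proposition \ref{prop_quot}, $q$ has a limit at every point with $t_k<x_+$.

It remains to consider $t_k,t_{k+1}\to x_+$. Koteljanskii's inequality \cite[Ch.~6]{FJ} states that the principal minors of a TN matrix satisfy $M[S\cup T]\,M[S\cap T]\le M[S]\,M[T]$. With $S=1{:}k$ and $T=\{k,k+1\}$, it gives
$$
0\le q\le h_{k+1}(t_{k+1})-h_{k+1}(t_k)\frac{h_k(t_{k+1})}{h_k(t_k)}
\le h_{k+1}(t_{k+1})-h_{k+1}(t_k)\frac{f_1(t_{k+1})}{f_1(t_k)}.
$$
The last step uses the nonnegativity of a $2\times2$ minor. If $f_1(x_+)>0$, the right side tends to $0$. If all the $f_j$ vanish at $x_+$, then $q\le h_{k+1}(t_{k+1})\to0$. In both cases Theorem \ref{thm_criterion} applies.
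\end{proof}

\section{Vandermonde-type matrices and other examples}
\label{sec_ex}

\subsection{Vandermonde-type matrices}

Let $\Delta(\bt)=\prod_{i<j}(t_j-t_i)$, and let $\tau_J(\bt)=\det[f_j(t_i)]_{j\in J}/\Delta(\bt)$, extended to coinciding nodes by continuity. We abbreviate $\tau_{1:k}$ to $\tau_k$. We denote Wronskians by $W$, and put $W_k=W(f_1,\ldots,f_k)$ and $W_0=1$.

Apply Lemma \ref{lem_walk} with $\delta_{ab}=x_b-x_a$ for $a<b$, and with all other $\delta_{ab},\delta'_{ab}$ equal to $1$. Then $\rho[I|J]=\tau_J(\bx_I)$, and we obtain the decomposition of \cite{DKM}. A rational system is of Vandermonde type precisely when the resulting $s_{ij}$ have no singularities on $X^n$. The following proposition identifies these systems among those covered by Theorem \ref{thm_main}.

\begin{proposition}
An analytic TN system of rational functions on an open interval $X$ is of Vandermonde type if and only if $W_1,\ldots,W_{n-1}$ have no zeros in $X$.
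\end{proposition}

\begin{proof}
By P\'olya's theorem \cite{Polya}, if $W_1,\ldots,W_k$ have no zeros in $X$, then no nontrivial combination of $f_1,\ldots,f_k$ has $k$ zeros there, counted with multiplicity. Equivalently, $\tau_k$ has no zeros in $X^k$. By Proposition \ref{prop_quot}, the same then holds for every $\tau_J$ with $J$ of length $k$. The denominators of the $s_{ij}$ involve only $k\le n-1$, which proves sufficiency.

Conversely, let $k\le n-1$ be the least index for which $W_k$ has a zero $p$. We have
$$
s_{k+1,k}=\frac{\tau_k(\bx_{2:k+1})\,\tau_{k-1}(\bx_{1:k-1})}{\tau_{k-1}(\bx_{2:k})\,\tau_k(\bx_{1:k})}.
$$
Here $\tau_{k-1}$ has no zeros, and $\tau_k(p,\ldots,p)=0$. The function $(x-p)^{k-1}\tau_k(p,\ldots,p,x)$ is a combination of $f_1,\ldots,f_k$ in which the coefficient of $f_k$ is a nonzero multiple of $W_{k-1}(p)$. So it is nonzero at some $x>p$, and $s_{k+1,k}$ is unbounded as $\bx_{1:k+1}\to(p,\ldots,p,x)$.
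\end{proof}

\subsection{Bernstein-type matrices}

The Bernstein, $q$-Bernstein, $h$-Bernstein and Lupa\c s systems satisfy $f_1(1)=0$ and $f_n(1)=1$. Their decompositions in \cite{DKM} are stated on $[0,1)$. By Theorem \ref{thm_right}, no choice of factors in \eqref{shape} is continuous for all nodes in $[0,1]$. We leave open whether longer products of bidiagonal matrices can achieve this for every $n$.

\subsection{Sharpness of the smoothness conditions}

Let $n=3$ and $X=(-1,1)$. Take $f_1=1$, $f_2$ positive and strictly increasing, and $f_3=g(f_2)$, where $g$ is increasing and strictly convex with $g(0)=0$. The collocation matrix is then TP at distinct nodes. In any decomposition \eqref{shape} of it, the product of the $(3,3)$ entries of the factors is
$$
m_{33}=\big(f_2(x_3)-f_2(x_2)\big)\big(\phi_{2,3}(x_2,x_3)-\phi_{2,3}(x_1,x_2)\big).
$$
We examine this function at $(0,0,x_3)$ with $x_3>0$.

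First take $f_2=1+x^3$ and $f_3=1+4x^3+3x^4$. These have the required form, since both vanish at $-1$ and $f_3'/f_2'=4(1+x)$. The function $\phi_{2,3}(x,y)-4=3(y^4-x^4)/(y^3-x^3)$ is homogeneous of degree one, but it is not linear on $x\le y$. So $m_{33}$ is not differentiable, and this polynomial system has no differentiable SBD.

Next take $u(x)=\operatorname{sgn}(x)e^{-1/x^2}$, $f_2=1+u$ and $f_3=(1+u)^2+\max(u,0)$. As $x<y$ tend to $0$, $\phi_{2,3}(x,y)$ tends to $2$ from the left and to $3$ from the right. So $m_{33}$ has no limit, and this $C^\infty$ system has no SBD.

\section{Numerical accuracy}
\label{sec_acc}

We assume that each arithmetic operation has relative error at most $\varepsilon$, with no overflow or underflow \cite{Higham}, and that the nodes are floating point numbers.

The differences in Theorem \ref{thm_main} may suffer from cancellation, so we evaluate the entries as quotients of minors instead. This requires the order of magnitude of each minor near its zeros. The use of dominant terms for this purpose goes back to work surveyed in \cite{DDHK}. We write $F\asymp G$ if $C^{-1}G\le F\le CG$ with $C$ independent of the nodes. Let $r_1(\bt,p)\le\cdots\le r_k(\bt,p)$ be the numbers $|t_i-p|$ in increasing order.

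\begin{lemma}
\label{lem_size}
Let $h_1,\ldots,h_k$ be linearly independent polynomials that form a TN system on a compact interval $T$, and let $\tau=H_{1:k}/\Delta$. There are a finite set $Z\subset T$ and integers $\nu_j(p)\ge0$ such that
$$
\tau(\bt)\asymp\prod_{p\in Z}\prod_{j=1}^kr_j(\bt,p)^{\nu_j(p)}\qquad\text{on }T^k.
$$
\end{lemma}

\begin{proof}
Multiply the system on the right by a constant TP matrix, which changes $\tau$ by a positive factor. By the Cauchy--Binet formula, any two minors of the same order at the same increasing nodes are now comparable. Let $W_j=W(h_1,\ldots,h_j)$. Letting the nodes coincide shows that $W_j\ge0$ and that
$$
q_j=W(h_1,\ldots,h_{j-1},h_{j+1})/W_j
$$
is bounded on $T$. By Jacobi's identity for Wronskians, $q_j'=W_{j+1}W_{j-1}/W_j^2$. Hence $w_1=h_1$ and $w_{j+1}=q_j'$ are nonzero rational functions that are nonnegative and have no poles on $T$.

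We use the classical representation by iterated integrals \cite{Karlin}. The analytic functions $u_j=w_1\int w_2\int\cdots\int w_j$ satisfy
$$
W(u_1,\ldots,u_j)=w_1^jw_2^{j-1}\cdots w_j=W_j.
$$
By induction, $W(h_1,\ldots,h_{j-1},h_j-u_j)=0$, so $h_j-u_j$ lies in the span of $h_1,\ldots,h_{j-1}$. Thus $H_{1:k}(\bt)=\det[u_j(t_i)]$. Denote this determinant by $E(w_1,\ldots,w_k;\bt)$. Factoring out $w_1(t_i)$ and subtracting consecutive rows gives
\begin{equation}
E(w_1,\ldots,w_k;\bt)=\prod_iw_1(t_i)\int_{t_1}^{t_2}\!\!\cdots\!\int_{t_{k-1}}^{t_k}E(w_2,\ldots,w_k;\bs)\,d\bs.
\label{rec}
\end{equation}

Let $Z$ consist of the zeros of the $w_j$ in $T$, and let $\nu_j(p)$ be the order of vanishing of $w_1\cdots w_j$ at $p$. We prove the estimate for $E/\Delta$ by induction on the number of weights. By symmetry and continuity we may take $t_1<\cdots<t_k$. We have $\prod_iw_1(t_i)\asymp\prod_p\prod_jr_j(\bt,p)^{\nu_1(p)}$, which settles the case $k=1$. For $k>1$, the induction hypothesis shows that the integrand in \eqref{rec} is comparable to
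$$
\Delta(\bs)\prod_{p\in Z}\prod_{j=1}^{k-1}r_j(\bs,p)^{\nu_{j+1}(p)-\nu_1(p)}.
$$

On the domain of integration, $s_j-s_i\le t_{j+1}-t_i$ for $i<j$. Also $r_j(\bs,p)\le r_{j+1}(\bt,p)$, because an interval that contains $j+1$ of the $t_i$ contains $j$ of the $s_i$.

For the reverse bounds, put $\gamma=1/(4|Z|+4)$, and keep each $s_i$ at distance at least $\gamma(t_{i+1}-t_i)$ from $Z\cup\{t_i,t_{i+1}\}$. This retains at least half of each interval. Then $s_j-s_i\ge\gamma(t_{j+1}-t_i)$, and both $|t_i-p|$ and $|t_{i+1}-p|$ are at most $(1+1/\gamma)|s_i-p|$. Any $j$ of the $s_i$ have at least $j+1$ neighbors among the $t_i$, so $r_{j+1}(\bt,p)\le(1+1/\gamma)r_j(\bs,p)$.

Since $\prod_i(t_{i+1}-t_i)\prod_{i<j<k}(t_{j+1}-t_i)=\Delta(\bt)$, the integral is comparable to
$$
\Delta(\bt)\prod_{p\in Z}\prod_{j=2}^kr_j(\bt,p)^{\nu_j(p)-\nu_1(p)}.
$$
This completes the induction.
\end{proof}

\begin{theorem}
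\label{thm_hra}
Suppose that the functions in Theorem \ref{thm_main} are rational. There are constants $C,\varepsilon_0>0$, depending only on the system and on $X$, and an algorithm with the following property. For $\varepsilon\le\varepsilon_0$ and every floating point $\bx\in\Omega$, it computes each entry of the factors in \eqref{main} with relative error at most $C\varepsilon$. It uses at most $C$ arithmetic operations, comparisons and precomputed floating point constants. In particular, zero entries are computed exactly.
\end{theorem}

\begin{proof}
The difference between a node $x$ and a real constant $p$ can be computed with relative error $O(\varepsilon)$. Store a floating point number $p'$ nearest to $p$ and the rounded value $p''$ of $p-p'$, and compute $(x-p')-p''$. The bound follows from $|p-p'|\le|x-p|$ and $|x-p'|\le2|x-p|$. The values $f_1(x_i)$ are then obtained accurately by splitting the numerator and denominator of $f_1$ into real factors $x-p$ and $(x-p)^2+q^2$.

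Assume first that $X$ is bounded. Multiplying the system by a common denominator that is positive on $X$ does not change the $\phi_{k,j}$. So we may assume that the $f_j$ are polynomials, which are TN on the closure of $X$. By \eqref{mij} and \eqref{deltaq}, each remaining nonconstant entry is a quotient of products of polynomials $\tau_J(\bx_I)$, multiplied in the case of $\delta_{ab}$ by $x_b-x_a$. Let $Z$ be a finite nonempty set that serves in Lemma \ref{lem_size} for all subsystems.

For each node, choose $p_i\in Z$ that minimizes the computed distance to $x_i$, and put $z_i=x_i-p_i$. For small $\varepsilon$ we have $|z_i|\le2|x_i-p|$ for all $p\in Z$. Hence
$$
|p_i+\theta_iz_i-p|\le3|x_i-p|\qquad\text{for }p\in Z,\ 0\le\theta_i\le1.
$$
Expand one of the polynomials $\tau=\tau_J(\bx_I)$ as $\sum_\mu c_\mu z^\mu$. There are finitely many such expansions, and their coefficients are precomputed. All norms on polynomials in $\theta$ of bounded degree are equivalent. Together with Lemma \ref{lem_size}, this gives
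\begin{equation}
\sum_\mu|c_\mu z^\mu|\le C_1\max_{0\le\theta_i\le1}\big|\tau_J\big((p_i+\theta_iz_i)_{i\in I}\big)\big|\le C_2\,\tau_J(\bx_I).
\label{dom}
\end{equation}
Summing the monomials in floating point produces an absolute error $O(\varepsilon)\sum_\mu|c_\mu z^\mu|$. By \eqref{dom}, this is a relative error $O(\varepsilon)$. If no node belongs to $Z$, all the $\tau$ are positive, and the entries are obtained accurately.

Otherwise, we take a limit. Replace each node $x_i\in Z$ by $x_i+\sigma$. For small $\sigma>0$ the nodes remain ordered, and they remain in $X$ because $x_+\notin X$. The bound \eqref{dom} still holds, now with $z_i=\sigma$ for these nodes. Let $e$ be the least total degree in the replaced variables among the monomials with $c_\mu\ne0$. Dividing \eqref{dom} by $\sigma^e$ and letting $\sigma\to0$ shows that
$$
\tau=\tau^*\sigma^e+O(\sigma^{e+1}),\qquad\tau^*>0,
$$
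and that the absolute values of the monomials of $\tau^*$ sum to at most $C_2\tau^*$. So $\tau^*$ is computed accurately, and $e$ is known exactly.

By Theorem \ref{thm_main}, each entry is its own limit as $\sigma\to0$, and this limit is finite. An entry $\delta_{ab}$ with $x_a=x_b$ is zero. Any other entry is zero if its total power of $\sigma$ is positive. If that power is zero, the entry is obtained by replacing each $\tau$ with $\tau^*$.

Finally, let $X$ be unbounded. It cannot be $\mathbb R$, since $f_2/f_1$ would be a nonconstant, nonnegative, nondecreasing rational function on $\mathbb R$. Choose $c$ outside the closure of $X$. The increasing substitution $t(x)=-1/(x-c)$ maps $X$ to a bounded interval and leaves the entries unchanged. The algorithm for the bidiagonal factors uses only differences between two nodes, or between a node and a point of $Z$. These are computed accurately from
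$$
t(x)-t(x')=\frac{x-x'}{(x-c)(x'-c)},\qquad t(x)-0=-\frac1{x-c}.
$$
This completes the proof.
\end{proof}

The computed factors can be passed to the accurate singular value algorithm of \cite{HX} and, after the normalization in \cite[Sec.~7]{DKM}, to the accurate eigenvalue algorithm of \cite{Koev19}.

\end{document}
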